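# SHARP RESIDUAL BOUNDS FOR INNER ITERATIONS IN SINGLE-VECTOR AND BLOCK JACOBI–DAVIDSON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochstenbach and Notay bounded the eigenvalue residual of a Jacobi–Davidson iterate from both sides in terms of three scalars, one of which is the residual norm of the correction equation. We replace the iterate by an $n\times k$ block and the three scalars by the singular values of three matrices. We also allow a bound $\kappa\in[0,1]$ on the cosine of the angle between inner residual and correction. From these data we obtain a closed-form upper bound for every Ky Fan norm of the eigenvalue residual, and two-sided bounds for its Frobenius norm in terms of the multiplicative Horn problem. For $n\ge 3k$ and general, not necessarily Hermitian, matrices, these bounds are attained for all values of the data. The earlier theorem is the case $k=1$, $\kappa\in\{0,1\}$. For standard eigenproblems with a scalar shift and unpreconditioned (block) GMRES as inner solver, $\kappa$ may be taken equal to the latest residual reduction factor. The squared singular values of the eigenvalue residual then lie within the factors $1\pm\kappa$ of computable estimates. This improves the earlier bounds already for a single vector. In that case we also show that, after the first step, our inequalities are the only constraints on a GMRES run with strictly decreasing residual norms.

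**Key words.** eigenvalue, invariant subspace, Jacobi–Davidson, correction equation, inner iterations, GMRES, Ky Fan norm, Horn inequalities

**AMS subject classifications.** 65F15, 65F10, 15A42

## 1. Introduction

The Jacobi–Davidson (JD) method [17, 5] approximates a few solutions of a large eigenproblem

$$A\mathbf x=\lambda\mathbf x\qquad\text{or}\qquad A\mathbf x=\lambda B\mathbf x , \tag{1.1}$$

the second being the generalized eigenproblem (GEP). Each outer step calls an iterative solver for a linear system, the correction equation. The solver reports the residual of that system, whereas the quantity of interest is the residual of (1.1). To decide when to stop the solver, one needs to relate the two.

For Hermitian problems, such relations were found by Notay [14] for conjugate gradients and by Stathopoulos [19] for symmetric QMR. Hochstenbach and Notay [8, Theorem 2.1] removed the assumptions on the matrix and on the solver. Let $g$ measure the inner residual, $s$ the correction, and $\beta$ the residual component that the correction equation projects away. They proved that the eigenvalue residual norm $r$, before normalization of the new vector, satisfies

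$$\frac{|g-\beta s|}{\sqrt{1+s^2}}\;\le\; r\;\le\;
\begin{cases}\sqrt{g^2+\beta^2}&\text{if }\beta<gs,\\[2pt] \dfrac{g+\beta s}{\sqrt{1+s^2}}&\text{otherwise.}\end{cases}\tag{1.2}$$

When the inner residual is orthogonal to the correction, they obtained the equality

$$r^2=g^2+\frac{\beta^2s^2}{1+s^2}. \tag{1.3}$$

This result leaves two questions open. First, it concerns one vector, while clusters of eigenvalues are often treated by block methods [1, 15, 16]. Second, (1.3) does not hold for GMRES or MINRES, and the lower bound in (1.2) vanishes at $g=\beta s$. For small $s$, this is the very point at which the inner iteration is expected to stop paying off.

Later work has mainly addressed other aspects: the inner accuracy needed for a given outer convergence [10, 11], and the speed of the inner solver [6, 9, 15]. We know of no block version of (1.2), and of no sharpening of it in terms of the residual history of GMRES.

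We answer the first question, and the second in the unpreconditioned standard case. Our main theorem treats $n\times k$ blocks and contains a parameter $\kappa$ that leads from (1.3) to (1.2). Its Ky Fan and Frobenius bounds are attained for all data if $n\ge3k$ and no symmetry is imposed. They are not obtained by applying (1.2) to singular values of equal index, which gives false statements on both sides (§4). In the Ky Fan bound, the singular values of the inner residual must be taken in reverse order, and the proof rests on a determinant inequality for a chain of weighted norms. The Frobenius bounds are distances to the solution set of the multiplicative Horn problem.

Section 2 contains the general theorem (§2.1) and its consequences for standard eigenproblems (§2.2), the GEP (§2.3), and inexact inverse and Rayleigh quotient iteration (RQI) (§2.4). Stopping tests are derived in §3. Examples and conclusions follow in §§4 and 5.

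## 2. Theoretical results

### 2.1. General theorem

We write $\sigma(X)$ for the vector of singular values of $X$ in nonincreasing order, and $\|\cdot\|$ for the two-norm. The Loewner order is denoted by $\preceq$, and $x_+=\max(x,0)$ is taken componentwise. For $g,\beta,s\ge0$ and $\kappa\in[0,1]$, let

$$\varphi_\kappa(g,\beta,s)=\left(g^2+\beta^2-\frac{(\beta-\kappa gs)_+^2}{1+s^2}\right)^{1/2}. \tag{2.1}$$

Then $\varphi_1$ is the upper bound in (1.2), and $\varphi_0^2$ is the right-hand side of (1.3).

**Theorem 2.1.** *Let $Y,W,P$ be complex $n\times k$ matrices such that $P^*P=I$ and $P^*W$ is nonsingular. Let*

$$R=Y-W(W^*W)^{-1}W^*Y$$

*be the residual of the least squares problem $W\Xi\approx Y$, and set*

$$G=(I-PP^*)Y,\qquad T=(I-PP^*)W(P^*W)^{-1},\qquad F=P^*Y. \tag{2.2}$$

*Put $\mathbf r=\sigma(R)$, $\mathbf g=\sigma(G)$, $\mathbf s=\sigma(T)$, $\boldsymbol\beta=\sigma(F)$, and $\Sigma=\operatorname{diag}(\mathbf s)$. Let $\kappa\in[0,1]$ satisfy*

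$$|(T\mathbf x)^*G\mathbf y|\le\kappa\,\|T\mathbf x\|\,\|G\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in\mathbb C^k; \tag{2.3}$$

*the value $\kappa=1$ is always admissible.*

(a) *For $m=1,\dots,k$,*

$$\sum_{i=1}^m r_i\;\le\;\sum_{i=1}^m\varphi_\kappa(g_{m+1-i},\,\beta_i,\,s_i). \tag{2.4}$$

(b) *Let $\mathcal H=\{(\sigma(\Sigma M),\sigma(M)) : M\in\mathbb C^{k\times k}\}$ and*

$$d_-^2=\min_{(\mathbf x,\mathbf y)\in\mathcal H}\big(\|\mathbf x-\kappa\mathbf g\|^2+\|\mathbf y-\boldsymbol\beta\|^2\big),\qquad
d_+^2=\min_{(\mathbf x,\mathbf y)\in\mathcal H}\big(\|\mathbf x-\boldsymbol\beta\|^2+\|(\mathbf y-\kappa\mathbf g)_+\|^2\big).$$

*Then*

$$(1-\kappa^2)\|\mathbf g\|^2+d_-^2\;\le\;\|R\|_F^2\;\le\;\|\mathbf g\|^2+\|\boldsymbol\beta\|^2-d_+^2. \tag{2.5}$$

(c) *With $\Omega=G^*G+F^*T^*T(I+T^*T)^{-1}F$,*

$$(1-\kappa)\,\Omega\;\preceq\;R^*R\;\preceq\;(1+\kappa)\,\Omega. \tag{2.6}$$

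(d) *Let $n\ge3k$, and prescribe any $\kappa\in[0,1]$ and any nonnegative nonincreasing vectors $\mathbf g,\mathbf s,\boldsymbol\beta$. Among the matrices $Y,W,P$ that have these data and satisfy (2.3), equality in (2.4) is attained for each $m$ separately, and $\|R\|_F^2$ takes every value allowed by (2.5). Moreover, neither factor in (2.6) can be replaced by a better one depending only on $\kappa$.*

For $k=1$, the set $\mathcal H$ is the half-line $x=sy$, $y\ge0$, and (2.5) reads

$$g^2+\beta^2-\frac{(\beta+\kappa gs)^2}{1+s^2}\;\le\;r^2\;\le\;\varphi_\kappa(g,\beta,s)^2. \tag{2.7}$$

This is (1.2) for $\kappa=1$ and (1.3) for $\kappa=0$. The scalar inequalities (2.7) can also be read off from an identity in the proof of [8, Theorem 2.1], whose matrix form (2.8) is our starting point.

For general $k$, the set $\mathcal H$ is described by finitely many inequalities between products of the $s_i$, $x_i$ and $y_i$, the multiplicative Horn inequalities; see [12, 13], and [2, Theorem 4.3] for singular matrices. Our proofs do not use this description.

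We use the following classical facts [3], together with Cauchy's interlacing theorem.

- Von Neumann's inequality: $|\operatorname{tr}X^*X'|\le\sum_i\sigma_i(X)\sigma_i(X')$.
- Mirsky's inequality: the singular value vector $\sigma(X-X')$ dominates $\sigma(X)-\sigma(X')$ in every symmetric gauge function. In particular, $\|\sigma(X)-\sigma(X')\|\le\|X-X'\|_F$.
- If $\mathbf a,\boldsymbol\alpha$ are nonnegative and nonincreasing, and $\prod_{i\le j}a_i\le\prod_{i\le j}\alpha_i$ for all $j$, then $\sum_{i\le j}a_i\le\sum_{i\le j}\alpha_i$ for all $j$.

*Proof of Theorem 2.1.*

*Step 1: a normal form.* Multiplying $P$ on the right by a unitary matrix changes neither $R$, $G$, $\Omega$, nor the data. Hence we may assume that $T^*T=\Sigma^2$. Let

$$\theta_i=\arctan s_i,\qquad C=\operatorname{diag}(\cos\theta_i),\qquad D=\operatorname{diag}(\sin\theta_i)=\Sigma C,\qquad E=\Sigma^\dagger T^*G .$$

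Then $T^*G=\Sigma E$. Moreover, $E^*E=G^*\Pi G$, where $\Pi$ is the orthogonal projector onto the range of $T$. Thus (2.3) means that $E^*E\preceq\kappa^2G^*G$. Consequently, there is a matrix

$$J=\begin{bmatrix}J_1\\J_2\end{bmatrix}\in\mathbb C^{2k\times k}\qquad\text{with}\qquad J^*J=G^*G,\quad E=\kappa J_1 .$$

Indeed, take $J_1=E/\kappa$ if $\kappa>0$, $J_1=0$ otherwise, and $J_2=(G^*G-J_1^*J_1)^{1/2}$.

The columns of $(P+T)C$ form an orthonormal basis of the range of $W$, and $Y=PF+G$. Therefore

$$R^*R=J^*J+F^*F-N^*N,\qquad N=CF+DE. \tag{2.8}$$

With $N'=CE-DF$, one has $N^*N+N'^*N'=F^*F+E^*E$, so that also

$$R^*R=J^*J-E^*E+N'^*N'. \tag{2.9}$$

Conversely, if $n\ge3k$, every pair $F\in\mathbb C^{k\times k}$, $J\in\mathbb C^{2k\times k}$ can be realized. Take an $n\times 3k$ matrix $[P,V,V']$ with orthonormal columns, and set

$$W=P+V\Sigma,\qquad Y=PF+\kappa VJ_1+V'(J^*J-\kappa^2J_1^*J_1)^{1/2}.$$

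Then $G^*G=J^*J$, and (2.3), (2.8), (2.9) hold with $E=\kappa J_1$. To prove (d), we may thus choose $F$ and $J$ freely, subject to $\sigma(F)=\boldsymbol\beta$ and $\sigma(J)=\mathbf g$.

*Step 2: proof of* (c). Here $\Omega=J^*J+F^*D^2F$, and (2.9) gives

$$\mathbf y^*(R^*R-\Omega)\mathbf y=-\|DE\mathbf y\|^2-2\operatorname{Re}\,(CE\mathbf y)^*DF\mathbf y .$$

This vanishes if $\kappa=0$. Otherwise its modulus is at most

$$\kappa^{-1}\|DE\mathbf y\|^2+\kappa^{-1}\|CE\mathbf y\|^2+\kappa\|DF\mathbf y\|^2
=\kappa\|J_1\mathbf y\|^2+\kappa\|DF\mathbf y\|^2\le\kappa\,\mathbf y^*\Omega\mathbf y .$$

*Step 3: proof of* (b) *and of its sharpness.* The minima defining $d_\pm$ exist because both objective functions are continuous and coercive in $M$.

For any $k\times k$ matrix $M$, one has $N'=C(E-\Sigma M)-D(F-M)$. The matrix $[C,\,-D]$ has orthonormal rows, so (2.9) yields

$$R^*R\;\preceq\;(1-\kappa^2)J^*J+\Delta^*\Delta+(F-M)^*(F-M),\qquad \Delta=\kappa J-\begin{bmatrix}\Sigma M\\0\end{bmatrix}. \tag{2.10}$$

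Equality holds for $M=CN$, because then $E-\Sigma M=CN'$ and $F-M=-DN'$. Taking traces for this $M$ and applying Mirsky's inequality twice gives the lower bound in (2.5).

To attain it, let $M$ be a minimizer for $d_-$. Give $F$ the singular vectors of $M$ and the singular values $\boldsymbol\beta$. Give $J_1$ the singular vectors of $\Sigma M$ and the singular values $\mathbf g$, and let $J_2=0$. The trace of the right-hand side of (2.10) is then $(1-\kappa^2)\|\mathbf g\|^2+d_-^2$.

Similarly, $N=C(F+\Sigma M)+D(E-M)$ for any $M$, whence

$$\|N\|_F^2\le\|F+\Sigma M\|_F^2+\|E-M\|_F^2. \tag{2.11}$$

Equality holds for $M=CN'$, because then $F+\Sigma M=CN$ and $E-M=DN$. Since $\sigma_i(E)\le\kappa g_i$, Mirsky's inequality gives $\|N\|_F^2\ge d_+^2$. With (2.8), this is the upper bound in (2.5).

To attain it, let $M=U_0\operatorname{diag}(\mathbf y)V_0^*$ be a singular value decomposition of a minimizer for $d_+$. Give $-F$ the singular vectors of $\Sigma M$ and the singular values $\boldsymbol\beta$. Choose $c_i\in[0,1]$ such that $\kappa c_ig_i=\min(y_i,\kappa g_i)$, and set

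$$J_1=U_0\operatorname{diag}(c_ig_i)V_0^*,\qquad J_2=\operatorname{diag}\big(\sqrt{1-c_i^2}\,g_i\big)V_0^* .$$

The right-hand side of (2.11) is then $d_+^2$.

The complex pairs $(F,J)$ with prescribed singular values form a connected set, so all intermediate values occur as well.

*Step 4: proof of* (a). By (2.8), $R$ has the singular values of $H^{1/2}\begin{bmatrix}F\\J\end{bmatrix}$, where

$$H=I-\begin{bmatrix}C\\\kappa D\\0\end{bmatrix}\begin{bmatrix}C&\kappa D&0\end{bmatrix}\succeq0 .$$

For fixed $F$ and $J$, both sides of (2.4) are then continuous functions of $\mathbf s$, and we may assume that $s_k>0$.

Let $U_0$ and $V_0$ contain the first $m$ left and right singular vectors of this product. Partition

$$X=H^{1/2}U_0=\begin{bmatrix}X_1\\X_2\end{bmatrix},\qquad X_1\in\mathbb C^{k\times m},\quad X_2\in\mathbb C^{2k\times m}.$$

Set $a_i=\sigma_i(X_1)$ and $b_i=\sigma_{m+1-i}(X_2)$. Thus the $a_i$ are nonincreasing and the $b_i$ are nondecreasing. Von Neumann's inequality gives

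$$\sum_{i=1}^m r_i=\operatorname{tr}(X_1^*FV_0)+\operatorname{tr}(X_2^*JV_0)\le\sum_{i=1}^m\big(\beta_ia_i+g_{m+1-i}\,b_i\big). \tag{2.12}$$

We next bound $H$ by a family of diagonal matrices. For $\mu\ge0$, let

$$q_i(\mu)=1+\frac{\mu}{1+\mu}\,s_i^{-2},\qquad \omega(\mu)=\frac1{1+\kappa^2\mu},$$

and note that

$$\frac1{q_i(\mu)}=\sin^2\theta_i+\frac{\sin^2\theta_i\cos^2\theta_i}{\sin^2\theta_i+\mu}. \tag{2.13}$$

Up to a symmetric permutation, the matrix $\operatorname{diag}(1/q_1,\dots,1/q_k,\,\omega^{-1}I_{2k})-H$ is the direct sum of $\kappa^2\mu I_k$ and of the blocks

$$\begin{bmatrix}\dfrac{\sin^2\theta_i\cos^2\theta_i}{\sin^2\theta_i+\mu}&\kappa\sin\theta_i\cos\theta_i\\[8pt]\kappa\sin\theta_i\cos\theta_i&\kappa^2(\sin^2\theta_i+\mu)\end{bmatrix}.$$

These blocks have nonnegative diagonal and zero determinant, so they are positive semidefinite. Since $XX^*\preceq H$, it follows that

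$$X_1^*\Big(I+\frac{\mu}{1+\mu}\Sigma^{-2}\Big)X_1+\omega(\mu)\,X_2^*X_2\;\preceq\;I\qquad\text{for all }\mu\ge0. \tag{2.14}$$

In particular, $b_i\le1$. Define

$$p_i(\mu)=1-\omega(\mu)b_i^2,\qquad \alpha_i=\inf_{\mu\ge0}\big(p_i(\mu)/q_i(\mu)\big)^{1/2}.$$

The $\alpha_i$ are nonnegative and nonincreasing. We claim that

$$\prod_{i=1}^j a_i\le\prod_{i=1}^j\alpha_i,\qquad j=1,\dots,m. \tag{2.15}$$

We may assume that $a_j>0$. Choose an orthonormal basis $V_j$ of the span of the first $j$ right singular vectors of $X_1$, and an orthonormal basis $U_j$ of the range of $X_1V_j$. Choose them so that $V_j^*X_2^*X_2V_j$ and $U_j^*\Sigma^{-2}U_j$ are diagonal with nondecreasing entries. By interlacing, the $i$th entries are at least $b_i^2$ and $s_i^{-2}$, respectively.

The matrix $M=U_j^*X_1V_j$ satisfies $X_1V_j=U_jM$ and $|\det M|=a_1\cdots a_j$. Compressing (2.14) with $V_j$ gives

$$M^*\operatorname{diag}\big(q_1(\mu),\dots,q_j(\mu)\big)M\;\preceq\;\operatorname{diag}\big(p_1(\mu),\dots,p_j(\mu)\big)\qquad\text{for all }\mu\ge0 .$$

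As $M$ is nonsingular, these $p_i(\mu)$ are positive. Let $\mu<\mu'$. Since $\mu/(1+\mu)$ increases with $\mu$, the ratio $q_i(\mu')/q_i(\mu)$ is a nondecreasing function of $s_i^{-2}$. Since $\omega(\mu')\le\omega(\mu)$, the ratio $p_i(\mu')/p_i(\mu)$ is a nondecreasing function of $b_i^2$. Both ratios are therefore nondecreasing in $i$, and (2.15) follows from Lemma 2.2 below.

From (2.15), the partial sums of the $a_i$ are bounded by those of the $\alpha_i$. Summation by parts then gives $\sum_{i\le m}\beta_ia_i\le\sum_{i\le m}\beta_i\alpha_i$.

For every $\mu$, one has $q_i(\mu)\alpha_i^2+\omega(\mu)b_i^2\le1$. Hence, for all $\beta,g\ge0$, the Cauchy–Schwarz inequality gives

$$(\beta\alpha_i+gb_i)^2\le\inf_{\mu\ge0}\Big(\frac{\beta^2}{q_i(\mu)}+(1+\kappa^2\mu)g^2\Big)=\varphi_\kappa(g,\beta,s_i)^2 .$$

To check the last equality, use (2.13). If $\kappa g=0$, the infimum is the limit as $\mu\to\infty$. If $\kappa g>0$ and $\beta\le\kappa gs_i$, it is attained at $\mu=0$. Otherwise it is attained where $\sin^2\theta_i+\mu=\beta\sin\theta_i\cos\theta_i/(\kappa g)$. Inserting these estimates in (2.12) proves (2.4).

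*Step 5: the rest of* (d). For a permutation $\pi$ and numbers $c_i\in[-1,1]$, take

$$F=\operatorname{diag}(\beta_i),\qquad J_1=\operatorname{diag}(c_ig_{\pi(i)}),\qquad J_2=\operatorname{diag}\big(\sqrt{1-c_i^2}\,g_{\pi(i)}\big).$$

Then $R^*R$ is diagonal, with entries

$$g_{\pi(i)}^2+\beta_i^2-\frac{(\beta_i+\kappa c_i\,g_{\pi(i)}s_i)^2}{1+s_i^2}. \tag{2.16}$$

The maximum of (2.16) over $c_i$ is $\varphi_\kappa(g_{\pi(i)},\beta_i,s_i)^2$. Choosing these maximizers and $\pi(i)=m+1-i$ for $i\le m$ gives equality in (2.4).

Finally, take $g_i=1$, $s_i=s$, $\beta_i=1/s$ and $c_i=\mp1$, and let $s\to0$. Then $\Omega\to2I$ and $R^*R\to2(1\pm\kappa)I$. ∎

It remains to prove the determinant inequality used in Step 4. Its point is that the parameter $\mu$ may be chosen separately, and in any order, for each factor. Selecting subspaces adapted to two flags is the classical technique behind the inequalities of Gelfand–Naimark and Lidskii–Wielandt [3, Chapter III]. We have not found the present statement in the literature.

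**Lemma 2.2.** *For $\mu$ in a nonempty set of real numbers, let $P_\mu=\operatorname{diag}(p_i(\mu))$ and $Q_\mu=\operatorname{diag}(q_i(\mu))$ be positive definite of order $j$. Assume that, whenever $\mu<\mu'$, the ratios $p_i(\mu')/p_i(\mu)$ and $q_i(\mu')/q_i(\mu)$ are nondecreasing in $i$. If $M\in\mathbb C^{j\times j}$ satisfies $M^*Q_\mu M\preceq P_\mu$ for all $\mu$, then*

$$|\det M|^2\le\prod_{i=1}^j\inf_\mu\frac{p_i(\mu)}{q_i(\mu)} .$$

*Proof.* Fix $\mu_1,\dots,\mu_j$. We show that $|\det M|^2\le\prod_i p_i(\mu_i)/q_i(\mu_i)$, using the hypothesis for these values only.

Multiplying $M$ by $1-\varepsilon$ makes these finitely many matrix inequalities strict. After a further small perturbation, all leading principal minors of $M$ are nonzero. By continuity, it suffices to treat this case. Then $MU=L$ with $U$ upper triangular, $L$ lower triangular, and both nonsingular.

For an index set $I$, let $U_I$ and $L_I$ consist of the columns with indices in $I$. Put

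$$u(\mu,I)=\det(U_I^*P_\mu U_I),\qquad \ell(\mu,I)=\det(L_I^*Q_\mu L_I),$$

both equal to $1$ if $I$ is empty. Let $\tau_1<\dots<\tau_h$ be the distinct values among the $\mu_i$. Let $I_\nu=\{i:\mu_i\ge\tau_\nu\}$ and $I_{h+1}=\emptyset$.

We have $L^*Q_{\tau_\nu}L\preceq U^*P_{\tau_\nu}U$. The Loewner order between positive definite matrices passes to principal submatrices, to Schur complements, and to determinants. Hence

$$\frac{\ell(\tau_\nu,I_\nu)}{\ell(\tau_\nu,I_{\nu+1})}\le\frac{u(\tau_\nu,I_\nu)}{u(\tau_\nu,I_{\nu+1})},\qquad\nu=1,\dots,h .$$

Multiplying these inequalities and regrouping gives

$$\ell(\tau_1,I_1)\prod_{\nu=2}^h\frac{\ell(\tau_\nu,I_\nu)}{\ell(\tau_{\nu-1},I_\nu)}\;\le\;u(\tau_1,I_1)\prod_{\nu=2}^h\frac{u(\tau_\nu,I_\nu)}{u(\tau_{\nu-1},I_\nu)}. \tag{2.17}$$

By the Cauchy–Binet formula,

$$u(\mu,I)=\sum_{|K|=|I|}|\det U_{K,I}|^2\prod_{i\in K}p_i(\mu).$$

Since $U$ is upper triangular, a minor $\det U_{K,I}$ can be nonzero only if $K\le I$ componentwise, both sets being sorted. For $L$, the condition is $K\ge I$. The monotonicity of the ratios therefore gives, for $\mu<\mu'$,

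$$\frac{u(\mu',I)}{u(\mu,I)}\le\prod_{i\in I}\frac{p_i(\mu')}{p_i(\mu)},\qquad
\frac{\ell(\mu',I)}{\ell(\mu,I)}\ge\prod_{i\in I}\frac{q_i(\mu')}{q_i(\mu)} .$$

Insert these bounds in (2.17), and note that $I_1=\{1,\dots,j\}$. For each $i$ the product telescopes, and we obtain

$$|\det L|^2\prod_iq_i(\mu_i)\le|\det U|^2\prod_ip_i(\mu_i).$$

Since $\det M=\det L/\det U$, the claim follows. ∎

For the remaining unitarily invariant norms, we obtain the best bounds up to absolute constants.

**Corollary 2.3.** *In the setting of Theorem 2.1, let $\Phi$ be a symmetric gauge function on $\mathbb R^k$. Put $w_i=g_i+\beta_is_i/\sqrt{1+s_i^2}$ and*

$$d_\Phi=\min_{(\mathbf x,\mathbf y)\in\mathcal H}\max\Big\{\sqrt{1-\kappa^2}\,\Phi(\mathbf g),\ \Phi(\mathbf x-\kappa\mathbf g),\ \Phi(\mathbf y-\boldsymbol\beta)\Big\}.$$

*Then $d_\Phi\le\Phi(\mathbf r)\le\Phi(\mathbf w)$. If $n\ge3k$, then for all data there is an instance with $\Phi(\mathbf r)\le3d_\Phi$ and an instance with $\Phi(\mathbf r)\ge\Phi(\mathbf w)/\sqrt2$.*

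*Proof.* Expanding (2.16) shows that $\varphi_\kappa(g,\beta,s)\le g+\beta s/\sqrt{1+s^2}$. The upper bound follows from (2.4) and Fan's dominance theorem. Taking $\pi(i)=i$ and $c_i=0$ in (2.16) gives $r_i\ge w_i/\sqrt2$.

For $M=CN$, each of the three terms on the right of (2.10) is $\preceq R^*R$. Mirsky's inequality then gives the lower bound. Conversely, carry out the first construction of Step 3 with a minimizer for $d_\Phi$. By (2.10), $\mathbf r$ is dominated by the singular values of the matrix obtained by stacking $\sqrt{1-\kappa^2}\,J$, $\Delta$ and $F-M$. Each of these three blocks has norm at most $d_\Phi$. ∎

### 2.2. JD for standard eigenproblems

Let $U$ be an $n\times k$ matrix with orthonormal columns that approximates a basis of an invariant subspace of $A$. The block correction equation is

$$(I-UU^*)(AT-T\Lambda)=-R_0,\qquad U^*T=0,\qquad R_0=(I-UU^*)AU. \tag{2.18}$$

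The shift $\Lambda$ is any $k\times k$ matrix, for instance $\zeta I$ or $U^*AU$. As in [8], we assess an approximate solution through the range of $U+T$. Extraction from a larger search space is not considered.

**Corollary 2.4.** *Let $U^*T=0$, and let $R_{\rm in}=-R_0-(I-UU^*)(AT-T\Lambda)$. Set*

$$S=(I+T^*T)^{-1/2},\qquad Z=(U+T)S,\qquad R_{\rm eig}=AZ-Z(Z^*AZ).$$

*Then Theorem 2.1(a)–(c) and the bounds of Corollary 2.3 hold for $R=R_{\rm eig}$, with this $T$ and with*

$$G=-R_{\rm in}S,\qquad F=(U^*AU-\Lambda+U^*AT)\,S .$$

*If $\Lambda$ is prescribed and $A$ ranges over all complex matrices, the sharpness statements hold as well.*

*Proof.* Take $P=U$, $W=Z$ and $Y=AZ-(U+T)\Lambda S$. Then $Z^*Z=I$ and $R=(I-ZZ^*)AZ$. Since $Z$ has full column rank, every $Y$ arises from some $A$. ∎

A Ritz pair $(\lambda,Z\mathbf y)$ has residual $R_{\rm eig}\mathbf y$. Hence (2.6) gives two-sided bounds for each Ritz pair extracted from the range of $U+T$.

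A solver that makes the columns of $R_{\rm in}$ orthogonal to those of $T$ has $\kappa=0$. We now show that minimal residual solvers also supply a value of $\kappa$. Let $\Lambda=\zeta I$ and $\widetilde A=(I-UU^*)(A-\zeta I)$, and let

$$\mathcal K_0=\{0\},\qquad \mathcal K_j=\operatorname{range}\,[R_0,\widetilde AR_0,\dots,\widetilde A^{j-1}R_0].$$

Unpreconditioned block GMRES with zero initial guess computes $T_j$ with columns in $\mathcal K_j$, such that the columns of $R_{{\rm in},j}=-R_0-\widetilde AT_j$ are orthogonal to $\widetilde A\mathcal K_j$. For Hermitian $A$ and real $\zeta$, this is block MINRES.

**Theorem 2.5.** *For this method and $j\ge1$, let $\kappa_j\ge 0$ be the smallest number such that*

$$\|R_{{\rm in},j}\,\mathbf y\|\le\kappa_j\|R_{{\rm in},j-1}\,\mathbf y\|\qquad\text{for all }\mathbf y\in\mathbb C^k .$$

*Then $\kappa_j\le1$, and Corollary 2.4 applies to $T_j$ with $\kappa=\kappa_j$.*

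The geometric fact behind this, that consecutive residuals determine angles between Krylov spaces, is known; see Eiermann and Ernst [4] and, for blocks, Soodhalter [18]. We prove the form that we need.

*Proof.* The matrix $R_{{\rm in},j}$ is the orthogonal projection of $R_{{\rm in},j-1}$ onto $(\widetilde A\mathcal K_j)^\perp$, so $\kappa_j\le1$. Moreover,

$$\mathcal K_j=\operatorname{range}(R_0)+\widetilde A\mathcal K_{j-1}=\operatorname{range}(R_{{\rm in},j-1})\oplus\widetilde A\mathcal K_{j-1},$$

and the last sum is orthogonal. Any $\mathbf t\in\mathcal K_j$ can thus be written as $R_{{\rm in},j-1}\mathbf x+\mathbf v$, with $\mathbf v\in\widetilde A\mathcal K_{j-1}$ and $\|R_{{\rm in},j-1}\mathbf x\|\le\|\mathbf t\|$. Since $\mathbf t-R_{{\rm in},j}\mathbf x\in\widetilde A\mathcal K_j$,

$$|\mathbf t^*R_{{\rm in},j}\mathbf y|=|(R_{{\rm in},j}\mathbf x)^*R_{{\rm in},j}\mathbf y|\le\kappa_j\|\mathbf t\|\,\|R_{{\rm in},j}\mathbf y\|. \tag{2.19}$$

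This implies (2.3). ∎

For the rest of this subsection, $k=1$ and subscripts count inner iterations. Write $U=\mathbf u$ and $T_j=\mathbf t_j$, and set

$$g_j=\|R_{{\rm in},j}\|,\qquad s_j=\|\mathbf t_j\|,\qquad \beta_j=|\mathbf u^*(A-\zeta I)(\mathbf u+\mathbf t_j)|.$$

Let $\rho_j$ be the eigenvalue residual norm of the normalized vector $\mathbf u+\mathbf t_j$. If $g_{j-1}>0$, then $\kappa_j=g_j/g_{j-1}$, and (2.7) becomes

$$g_j^2+\beta_j^2-\frac{(\beta_j+\kappa_jg_js_j)^2}{1+s_j^2}\;\le\;(1+s_j^2)\rho_j^2\;\le\;\varphi_{\kappa_j}(g_j,\beta_j,s_j)^2. \tag{2.20}$$

Suppose that $0<g_j<g_{j-1}$ and $s_j>0$. Then the lower bound in (2.20) is positive and strictly better than that of (1.2). The upper bound is strictly better if, in addition, $\beta_j>\kappa_jg_js_j$.

The next result, in the spirit of Greenbaum, Pták and Strakoš [7], shows that even the entire history of $g_j$, $s_j$ and $\beta_j$ yields nothing better after the first step.

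**Theorem 2.6.** *Let $l\ge2$, $n\ge l+2$ and $\zeta\in\mathbb R$. Prescribe $g_0>g_1>\dots>g_l>0$, and $s_j>0$, $\beta_j\ge0$ for $1\le j\le l$. For $2\le j\le l$, prescribe any $\rho_j\ge0$ satisfying (2.20). Then there are a real $n\times n$ matrix $A$, in general nonsymmetric, and a unit vector $\mathbf u$ with $\mathbf u^*A\mathbf u=\zeta$, for which unpreconditioned GMRES with zero initial guess produces all these values.*

*Proof.* Let $\mathbf u,\mathbf e_0,\dots,\mathbf e_l$ be real and orthonormal. Define

$$\mathbf h_j=g_l\mathbf e_l+\sum_{i=j}^{l-1}\sqrt{g_i^2-g_{i+1}^2}\;\mathbf e_i\quad(0\le j\le l),\qquad \mathcal L_j=\operatorname{span}(\mathbf h_0,\dots,\mathbf h_{j-1}).$$

The $\mathbf h_j$ are linearly independent, $\|\mathbf h_j\|=g_j$, and $\mathbf h_{j-1}^*\mathbf h_j=g_j^2$. For $j\ge2$, the vector $\mathbf e_{j-2}$ is a nonzero multiple of $\mathbf h_{j-2}-\mathbf h_{j-1}$. It therefore lies in $\mathcal L_j$ but not in $\mathcal L_{j-1}$.

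For $j\ge2$, (2.20) allows us to choose $c_j\in[-1,1]$ such that

$$(1+s_j^2)\rho_j^2=g_j^2+\beta_j^2-\frac{(\beta_j+c_j\kappa_jg_js_j)^2}{1+s_j^2}. \tag{2.21}$$

Set $\mathbf t_1=s_1\mathbf h_0/g_0$ and

$$\mathbf t_j=s_j\Big(c_j\,\mathbf h_{j-1}/g_{j-1}\pm\sqrt{1-c_j^2}\;\mathbf e_{j-2}\Big),\qquad j\ge2 .$$

At least one choice of sign gives $\mathbf t_j\notin\mathcal L_{j-1}$, and we take it. Then $\mathbf t_1,\dots,\mathbf t_j$ is a basis of $\mathcal L_j$ and $\|\mathbf t_j\|=s_j$. For $j\ge2$, we also have $\mathbf t_j^*\mathbf h_j=c_j\kappa_jg_js_j$.

We may now choose a real $A$ such that

$$(A-\zeta I)\mathbf u=\mathbf h_0,\qquad (A-\zeta I)\mathbf t_j=\beta_j\mathbf u+\mathbf h_j-\mathbf h_0\quad(1\le j\le l).$$

Then $\mathbf u^*A\mathbf u=\zeta$, $R_0=\mathbf h_0$, and $\widetilde A\mathcal L_j=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{j-1})$. By induction, $\mathcal K_j=\mathcal L_j$ for $j\le l$.

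The inner residual of $\mathbf t_j$ is $-\mathbf h_j$, which is orthogonal to $\widetilde A\mathcal K_j$. Since $\widetilde A$ is injective on $\mathcal K_j$, the vector $\mathbf t_j$ is the $j$th GMRES iterate. Finally, $(A-\zeta I)(\mathbf u+\mathbf t_j)=\beta_j\mathbf u+\mathbf h_j$. Projecting out $\mathbf u+\mathbf t_j$ shows that the eigenvalue residual norm satisfies (2.21). ∎

### 2.3. JD for the GEP

Let $U$ be the current block and $Z$ the corrected one. We consider the block forms of the two variants treated in [8].

With *skew projection*, assume that $U^*BU$ is nonsingular and that $P=BU$ has orthonormal columns. Set

$$Y_0=AZ-BZ\Lambda,\qquad W_0=BZ,\qquad R_{\rm in}=-\big(I-BU(U^*BU)^{-1}U^*\big)Y_0 .$$

With *orthogonal projection* [5], let $\eta,\zeta,\nu_1,\nu_2$ be scalars, and assume that $P=(\nu_1A+\nu_2B)U$ has orthonormal columns. Set

$$Y_0=(\eta A-\zeta B)Z,\qquad W_0=(\nu_1A+\nu_2B)Z,\qquad R_{\rm in}=-(I-PP^*)Y_0 .$$

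**Corollary 2.7.** *In either variant, assume that $P^*W_0$ is nonsingular, and let $S=(W_0^*W_0)^{-1/2}$. Then Theorem 2.1(a)–(c) holds for the normalized eigenvalue residual $R=(I-W_0S^2W_0^*)Y_0S$, with*

$$G=-(I-PP^*)R_{\rm in}S,\qquad T=(I-PP^*)W_0(P^*W_0)^{-1},\qquad F=P^*Y_0S .$$

*Proof.* Take $Y=Y_0S$ and $W=W_0S$. In both variants, $Y_0+R_{\rm in}$ has its columns in the range of $P$, which gives the expression for $G$. ∎

### 2.4. Inexact inverse iteration and RQI

Inverse subspace iteration and its Rayleigh quotient version [1] solve $AZ-BZ\Lambda=BU$. Assume that $P=BU$ has orthonormal columns, and put $R_{\rm in}=BU-(AZ-BZ\Lambda)$.

**Corollary 2.8.** *If $P^*BZ$ is nonsingular, the conclusion of Corollary 2.7 holds with $Y_0=AZ-BZ\Lambda$ and $W_0=BZ$, and $F=(I-P^*R_{\rm in})S$. If, moreover, $B=I$, $\Lambda=\zeta I$, and $Z$ is the $j$th iterate of unpreconditioned block GMRES with zero initial guess, one may take $\kappa=\kappa_j$, defined as in Theorem 2.5.*

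*Proof.* The first statement follows from $Y_0+R_{\rm in}=P$. For the second, the proof of (2.19) applies to the Krylov space $\mathcal K_j$ generated by $A-\zeta I$ and $U$. This space contains the ranges of $U$ and $T$. The projector $I-UU^*$ leaves the component of $R_{\rm in}\mathbf y$ orthogonal to $\mathcal K_j$ unchanged, and does not lengthen its component in $\mathcal K_j$. Hence (2.19) remains true for the projected residual. ∎

## 3. Stopping criteria for JD

In the setting of Corollary 2.4, our bounds need only the $k\times k$ matrices $R_{\rm in}^*R_{\rm in}$, $T^*T$, $U^*AU$ and $U^*AT$. They do not need $T^*R_{\rm in}$, which by (2.8) would give the residual norms exactly. For unpreconditioned GMRES with a scalar shift, $\kappa_j$ is obtained from two consecutive matrices $R_{\rm in}^*R_{\rm in}$. When nothing is known about the solver, one takes $\kappa=1$.

Let $\varepsilon$ be the outer tolerance. The first test detects outer convergence:

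$$\textbf{Exit if}\quad \min\Big\{\varphi_\kappa(g_1,\beta_1,s_1),\ \sqrt{(1+\kappa)\|\Omega\|}\Big\}\le\varepsilon. \tag{A}$$

By (2.4) and (2.6), when (A) holds, all normalized Ritz pairs from the range of $U+T$ have residual norm at most $\varepsilon$. Conversely, if $\kappa<1$, test (A) is met whenever

$$\|R_{\rm eig}\|\le\varepsilon\sqrt{\frac{1-\kappa}{1+\kappa}} .$$

No converse of this kind follows from (1.2).

The second test is a block analogue of the main clause of criterion (B) in [8]. With $\Omega_0=\Omega-G^*G$ and a threshold $\tau>0$:

$$\textbf{Exit if}\quad G^*G\preceq\tau^2\,\Omega_0. \tag{B}$$

Suppose that (B) holds, and mark the quantities of a later inner iterate with a prime. If $\Omega_0'\succeq c\,\Omega_0$ for some $c>0$, two applications of (2.6) give

$$\sigma_i(R'_{\rm eig})^2\;\ge\;\frac{c\,(1-\kappa')}{(1+\kappa)(1+\tau^2)}\;\sigma_i(R_{\rm eig})^2,\qquad i=1,\dots,k .$$

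This limits what further inner steps can gain. For $k=1$, the experiments in [8] suggest that $\Omega_0$ settles early, so that $c$ is moderate. We do not prove this.

## 4. Examples

The following examples can be checked by hand.

*Example 1: the order in (2.4).* Let $k=2$, $\kappa=1$, $\mathbf g=\boldsymbol\beta=(1,0)$ and $\mathbf s=(1,1)$. Applying (1.2) index by index would suggest $r_1+r_2\le\sqrt2$. By Theorem 2.1, for $n\ge 6$ the true maximum is

$$\varphi_1(0,1,1)+\varphi_1(1,0,1)=\frac1{\sqrt2}+1>\sqrt2 .$$

*Example 2: the role of $\mathcal H$.* Let $k=2$, $\kappa=1$, $\mathbf s=\boldsymbol\beta=(2,1)$ and $\mathbf g=(2,2)$. The lower bound in (1.2) is positive for both indices. Yet $M=\operatorname{diag}(1,2)$ shows that $(\mathbf g,\boldsymbol\beta)\in\mathcal H$, so that $R=0$ is possible.

*Example 3: one vector.* Let $g=1$, $s=0.1$ and $\beta=10$. Then (1.2) gives $0\le r\le1.991$. If the last unpreconditioned GMRES step halved the inner residual norm, then (2.7) with $\kappa=1/2$ gives

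$$0.998\le r\le1.726 .$$

## 5. Conclusions

We have extended the residual bounds of [8] to blocks and to an arbitrary bound $\kappa$ on the cosine of the angle between inner residual and correction. For general matrices with $n\ge3k$, the maxima of the Ky Fan norms and the range of the Frobenius norm are determined exactly. In any unitarily invariant norm, the maximum is determined within a factor $\sqrt2$ and the minimum within a factor $3$.

For standard eigenproblems with a scalar shift and unpreconditioned GMRES or MINRES, the expression (1.3) and its block form $\Omega$ are accurate up to the factors $1\pm\kappa_j$, where $\kappa_j$ is the latest residual reduction factor.

Three questions remain open: the exact minima of the Ky Fan norms, the best bounds when $A$ is required to be Hermitian, and useful values of $\kappa$ for preconditioned GMRES.
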